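\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tb}{\tilde\beta}

\title{Lossless risk-set subsampling for the Cox proportional hazards model with massive survival data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling makes Cox regression feasible for massive survival data, but it normally costs efficiency. This paper determines how large a risk-set subsample must be for its own partial likelihood to lose nothing. For the model with time-dependent covariates, we construct a design in which $d$ controls per failure give full-data efficiency for any $d$ prespecified coefficients. One control therefore suffices for a single coefficient, and $p$ controls suffice for all $p$ coefficients and the cumulative baseline hazard. With $m<d$ controls, the efficiency is at least $m(d+1)/\{(m+1)d\}$ in every model, and no risk-set sampling design can guarantee more. When failures are subsampled as well, the optimal probabilities are given by a threshold on Schoenfeld residuals. The subsample can be drawn from $N$ subjects in $O(N\log N)$ time, and inference remains valid even if the pilot estimate is inconsistent.
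\end{abstract}

\section{Introduction}\label{intro}

The proportional hazards model \citep{cox1972} is routinely fitted to registries, health records and loan portfolios with very many subjects. When covariates change over time, its partial likelihood needs the covariates of everyone at risk at every failure time. For $N$ subjects this can amount to order $N^2$ values, which must be stored or recomputed at each iteration.

Two strategies reduce this burden. The first combines inexpensive calculations on the whole dataset. Divide-and-conquer estimators \citep{wang2021} and moment-assisted estimators \citep{su2025} are of this kind, and both can be fully efficient. The second produces a small dataset that is then analyzed by itself. \citet{keret2023} kept all failures and sampled the censored subjects. \citet{qiao2023} and \citet{zhang2024} sampled both groups and optimized the probabilities in an inverse probability weighted partial likelihood. The stated aim of \citet{qiao2023} was a subsample estimator that is cheap to compute and as efficient as the full dataset estimator. However, a weighted fit to $r$ independently sampled subjects has error of order $r^{-1/2}$, and with time-dependent covariates it uses order $r^2$ covariate values. They also raised the question of a good design for the baseline hazard.

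Epidemiologists have long sampled risk sets instead of subjects. The nested case-control design \citep{thomas1977} compares each failure with $m$ random controls. Its efficiency at the null is $m/(m+1)$ \citep{goldstein1992}, so no finite $m$ recovers all the information. For this design, reusing controls can help \citep{chen2004}, although not in highly stratified cohorts at the null \citep{goldstein2009}. \citet{bgl1995} showed that a very general rule for choosing controls still leads to a partial likelihood. One such rule, counter-matching \citep{langholz1995}, loses nothing when the covariate is categorical and every category is represented in each sampled set. To our knowledge, the best efficiency attainable in this class has not been determined for continuous or multivariate covariates.

We solve this design problem in the setting of massive data, where covariates are available to the sampler and the resource to be saved is the size of the subsample. There are three results.
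\begin{enumerate}
\item With $d$ controls per failure, the subsample estimator of any $d$ prespecified linear combinations of the coefficients agrees with the full dataset estimator up to $o_P(N^{-1/2})$. With $p$ controls, so do all coefficients and the Breslow estimator (Theorem~\ref{th2}). The covariate paths need not be smooth.
\item For every smaller subsample size we find the exact minimax efficiency. With $m<d$ controls it is $m(d+1)/\{(m+1)d\}$ (Theorem~\ref{th3}).
\item If only a fraction of the failures can be kept, it is optimal to keep those with the largest suitably centered and scaled Schoenfeld residuals. With $d$ controls each, this rule is at least as good as every design that keeps as many failures, however many controls that design uses (Theorem~\ref{th4}).
\end{enumerate}
Optimality refers throughout to the sampled partial likelihood estimator and to the class of all predictable risk-set sampling designs. It does not cover procedures that use further statistics of the full dataset.

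Section~\ref{sec2} presents the designs and the theorems. Section~\ref{sec3} evaluates the efficiency formulas in examples, and Section~\ref{sec4} discusses limitations. Conditions and proofs are collected in the Appendix.

\section{Methods}\label{sec2}

\subsection{Cox proportional hazards model and full dataset estimation}

Subjects $i=1,\dots,N$ are followed on $[0,\tau]$. Subject $i$ has follow-up time $X_i$, failure indicator $\delta_i$, at-risk indicator $Y_i(t)=I(X_i\ge t)$ and covariate process $Z_i(t)\in\mathbb R^p$. The counting process $N_i(t)=I(X_i\le t,\delta_i=1)$ has intensity
\[
Y_i(t)\exp\{\beta_0^\top Z_i(t)\}\,d\Lambda_0(t).
\]
Let $n_t=\sum_iY_i(t)$, $D=\sum_i\delta_i$ and $\phi=E\delta$. For a function $g(t,z)$, write
\[
\langle g\rangle=E\{\delta\,g(X,Z(X))\}=\int_0^\tau E\{Y(t)e^{\beta_0^\top Z(t)}g(t,Z(t))\}\,d\Lambda_0(t).
\]
Put $s^{(0)}(t)=E\{Y(t)e^{\beta_0^\top Z(t)}\}$ and $\bar z(t)=E\{Y(t)e^{\beta_0^\top Z(t)}Z(t)\}/s^{(0)}(t)$. The information per subject is $H=\langle(z-\bar z)^{\otimes2}\rangle$, where $v^{\otimes2}=vv^\top$.

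Let $\hat\beta_N$ and $\hat\Lambda_0$ be the partial likelihood and Breslow estimators from the full dataset. Then $\sqrt N(\hat\beta_N-\beta_0)$ is asymptotically $N(0,H^{-1})$ \citep{ag1982}. The target of inference is $L\beta_0$, for a given $d\times p$ matrix $L$ of rank $d$. We use $\preceq$ for the Loewner order, and $I_d$ for the identity matrix.

\subsection{Subsampling-based estimation}

A \emph{design} specifies, predictably in $t$, a probability distribution $Q_t$ for a weight vector $w\in[0,\infty)^N$. The weights vanish outside the risk set and satisfy
\[
a_j(t):=\int w_j\,Q_t(dw)\le1 .
\]
When subject $i$ fails at time $t$, the failure is retained with probability $a_i(t)$. If it is retained, $w$ is drawn from the distribution $w_iQ_t(dw)/a_i(t)$. The sampled set is $\{j:w_j>0\}$. It contains $i$, and its other members are the controls. Each member contributes one \emph{record} $(Z_j(t),w_j)$, and the subsample size $r$ is the total number of records.

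Every predictable rule for choosing controls can be written in this way. If the rule selects the set $R$ with probability $\pi_t(R\mid i)$ when $i$ fails, draw $R$ from any positive distribution $Q_t$ on sets and put $w_j=\pi_t(R\mid j)/Q_t(R)$. This is the class of \citet{bgl1995}, with sampling of failures allowed. The full dataset corresponds to $w_j=Y_j(t)$. A design may depend on pilot estimates, which we take to be computed from separate subjects. Setting aside $o(N)$ subjects for this purpose does not affect efficiency.

Let $S_w(\beta,t)=\sum_jw_je^{\beta^\top Z_j(t)}$. Let $\bar Z_w(\beta,t)$ and $C_w(\beta,t)$ be the mean and covariance of the $Z_j(t)$ under the probabilities $w_je^{\beta^\top Z_j(t)}/S_w(\beta,t)$. An omitted argument $\beta$ means $\beta_0$, and terms with $w=0$ are zero. The estimator $\tb$ maximizes
\[
\ell^*(\beta)=\frac1N\sum_{i\text{ retained}}\bigl\{\beta^\top Z_i(X_i)-\log S_{w(i)}(\beta,X_i)\bigr\},
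\]
where $w(i)$ is the vector drawn at the failure of $i$. This is conditional logistic regression with offsets $\log w_j$. The observed information is $\tilde J=-\nabla^2\ell^*(\tb)$. When all failures are retained, the Breslow estimator is
\[
\tilde\Lambda_0(t)=\sum_{i:\,\delta_i=1,\ X_i\le t}1/S_{w(i)}(\tb,X_i).
\]
The information of the design is
\[
J_N=\frac1N\int_0^\tau\!\!\int S_wC_w\,Q_t(dw)\,d\Lambda_0(t).
\]
The first theorem is a version of the limit theorem of \citet{bgl1995} in which $J_N$ need not converge.

\begin{theorem}\label{th1}
Assume (C1) in the Appendix. Let $0<\epsilon_N\le1$ and $N\epsilon_N^3\to\infty$. Suppose that $P(J_N\succeq c_0\epsilon_NI_p)\to1$ for some $c_0>0$, and that $\|J_N-\bar J_N\|=o_P(\epsilon_N)$ for symmetric matrices $\bar J_N$ depending only on the pilot. Then
\[
\sqrt N\,(L\bar J_N^{-1}L^\top)^{-1/2}L(\tb-\beta_0)\stackrel{d}{\to}N(0,I_d).
\]
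Moreover, $J_N$ and $\tilde J$ both lie between $\{1-o_P(1)\}\bar J_N$ and $\{1+o_P(1)\}\bar J_N$.
\end{theorem}

We therefore compare designs by $LJ_N^{-1}L^\top$. A sequence of designs has \emph{asymptotic mean squared error (AMSE) at most $v$} if $\tr(LJ_N^{-1}L^\top)\le v+o_P(1)$. For singular $J_N$, the trace means $\sup_M\{2\tr(ML^\top)-\tr(MJ_NM^\top)\}$, taken over $d\times p$ matrices $M$. This agrees with the usual value when $J_N$ is invertible.

\subsection{Subsampling strategy}

For any vector $\zeta$, the analysis of variance identity gives
\begin{equation}\label{anova}
\int S_wC_w\,dQ_t=\sum_ja_j(t)e^{\beta_0^\top Z_j}(Z_j-\zeta)^{\otimes2}-\int S_w(\bar Z_w-\zeta)^{\otimes2}\,dQ_t .
\end{equation}
Thus sampling controls loses information only because the mean $\bar Z_w$ varies from one sampled set to another. If $M=LH^{-1}$ and $M\bar Z_w$ does not vary, nothing is lost for $L\beta_0$. We achieve this by two kinds of random moves on a probability vector $\mu$. Each move preserves the expectation of $\mu$ and shrinks its support.

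\paragraph{Balancing move.} Suppose that points $x_j\in\mathbb R^d$ are given and that $\mu$ has more than $d+1$ positive entries. Choose a nonzero vector $h$, supported on $d+2$ of these entries, with $\sum_jh_j=0$ and $\sum_jh_jx_j=0$. Let $t_\pm$ be the largest numbers with $\mu\pm t_\pm h\ge0$. Move to $\mu+t_+h$ with probability $t_-/(t_++t_-)$, and to $\mu-t_-h$ otherwise. The mean $\sum_j\mu_jx_j$ is unchanged, and at least one entry becomes zero. This is the step in Carath\'eodory's theorem, randomized as in the cube method of \citet{deville2004}.

\paragraph{Elimination move.} Suppose that $\mu$ has $n\ge3$ positive entries, and put $u_j=\mu_j^{1/2}$ for these entries. For $0<s\le1$, let $q_j=q_j(s)$ be the positive root of
\begin{equation}\label{root}
\frac{(u_j+q_j)^2}{1+s}+\frac{n-2}{s}\,u_jq_j=1 .
\end{equation}
Choose the smallest $s$ for which $\sum_jq_j^2=1$, and set
\[
O=\frac{(u+q)^{\otimes2}}{1+s}-I_n,\qquad \theta=\frac{s}{s+n-2}.
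\]
With probability $q_l^2$, move to the vector $\mu^{(l)}$ with entries
\begin{equation}\label{elim}
\mu^{(l)}_j=(1-\theta)\mu_j+\theta\,u_jO_{lj}/q_l .
\end{equation}

\begin{lemma}\label{lem1}
The elimination move is well defined. Each $\mu^{(l)}$ is a probability vector whose support is that of $\mu$ with $l$ removed, and $\sum_lq_l^2\mu^{(l)}=\mu$. If the move is repeated until $k\ge2$ entries remain, the resulting vector $\nu$ satisfies, for all points $z_j$,
\[
E\Cov_\nu(z)\succeq\frac{n(k-1)}{(n-1)k}\Cov_\mu(z).
\]
\end{lemma}

When $k$ divides $n$, the same constant is attained by the random groups scheme of \citet{rhc1962}. Otherwise that scheme falls short, which is why we need \eqref{elim}. Sampling by successive elimination was used by \citet{tille1996}, and the constant also appears in the extension of Jung's theorem by \citet{henk1992}.

Define the concave function $\eta_d$ on $[0,\infty)$ by linear interpolation between the values
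\[
\eta_d(0)=0,\qquad \eta_d(k)=\frac{(k-1)(d+1)}{kd}\quad(k=2,\dots,d+1),
\]
with $\eta_d(b)=1$ for $b\ge d+1$. By Lemma~\ref{lem1}, reducing at most $d+1$ entries to at most $k\ge2$ keeps at least the fraction $\eta_d(k)$ of the covariance.

To subsample failures, fix a measurable retention function $a(t,z)\in[0,1]$. The choice $a\equiv1$ keeps them all. Let
\[
\zeta_a(t)=\frac{E\{Y(t)a(t,Z(t))e^{\beta_0^\top Z(t)}Z(t)\}}{E\{Y(t)a(t,Z(t))e^{\beta_0^\top Z(t)}\}},\qquad H(a)=\langle a\,(z-\zeta_a)^{\otimes2}\rangle ,
\]
with $0/0=0$. If $MH(a)=L$ has a solution $M$, put $\Sigma(a)=MH(a)M^\top$. This does not depend on the solution chosen, and $\Sigma(1)=LH^{-1}L^\top$.

Algorithm~1 uses pilot estimates $\tb_0$ of $\beta_0$ and $\tilde M$ of $M$. Tilting by a pilot fit and correcting through offsets is also the idea of local case-control sampling \citep{fithian2014}.

\medskip
\noindent\textbf{Algorithm 1 (Balanced risk-set subsampling).} Choose a number of controls $m\ge1$ and a pool size $K\ge2$. When subject $i$ fails at time $t$, proceed as follows.
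\begin{enumerate}
\item \emph{Safeguard.} With probability $\epsilon=K^{-1/2}$, keep $i$ and one uniformly chosen control, give each the weight $n_t/2$, and stop. If $n_t=1$, keep $i$ alone with weight one.
\item \emph{Retention.} Keep the failure with probability $a(t,Z_i(t))$. Otherwise stop.
\item \emph{Pool.} Add uniformly chosen subjects at risk to $i$, forming a pool $\mathcal P$ of size $K_t=\min(K,n_t)$. On $\mathcal P$, let $\mu_j$ be proportional to $a(t,Z_j(t))e^{\tb_0^\top Z_j(t)}$.
\item \emph{Balancing.} Starting from $\mu$, make balancing moves with $x_j=\tilde MZ_j(t)$ until at most $d+1$ entries are positive.
\item \emph{Elimination.} Make elimination moves until at most $m+1$ entries are positive. If $m$ is not an integer, first round it at random to an adjacent integer, keeping its expectation.
\item \emph{Weights.} With $\nu$ the final vector, put $w_j=(n_t/K_t)\,a(t,Z_j(t))\,\nu_j/\mu_j$ where $\nu_j>0$, and $w_j=0$ elsewhere.
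\end{enumerate}
In steps 4 and 5, the probability of each move from $\nu'$ to $\nu''$ is multiplied by $\nu''_i/\nu'_i$. In particular, the failing subject is never removed.
\medskip

This is a design in the above sense. Outside the safeguard, $Q_t$ draws a uniform pool, makes the moves with their original probabilities and applies step 6. It sets $w=0$ if $a$ vanishes on the pool. Since $E(\nu\mid\mathcal P)=\mu$, we have $Ew_j=a(t,Z_j(t))$ for each subject at risk. Tilting this law by $w_i$ puts $i$ in the pool and multiplies the probability of each sequence of moves by $\nu_i/\mu_i$. That factor is the product of the factors $\nu''_i/\nu'_i$. The safeguard only serves to keep $J_N$ invertible in the nuisance directions.

\begin{theorem}\label{th2}
Assume (C1) and (C2), and let $K\to\infty$ with $K\le N^{1/4}$.
\begin{enumerate}
\item[(i)] Whatever the pilot estimates, Algorithm 1 satisfies the hypotheses of Theorem~\ref{th1} with $\epsilon_N=K^{-1/2}$.
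\item[(ii)] Under (C3), $LJ_N^{-1}L^\top\preceq\Sigma(a)/\eta_d(m+1)+o_P(1)$.
\item[(iii)] Under (C3), with $a\equiv1$ and $m=d$,
\[
\sqrt N\,L(\tb-\hat\beta_N)\stackrel{P}{\to}0 .
\]
If $d=p$, then also $\sqrt N\sup_{t\le\tau}|\tilde\Lambda_0(t)-\hat\Lambda_0(t)|\stackrel{P}{\to}0$.
\end{enumerate}
\end{theorem}

Part (iii) gives full efficiency from at most $(d+1)D$ records. It also shows that one design serves the coefficients and the baseline hazard equally well. By part (i), the usual standard errors from $\tilde J$ remain valid when the pilot is poor.

For constant $a$, condition (C3) holds if $\tb_0$ and the estimate of $H$ come from an ordinary Cox fit to at least $K$ subjects. After the follow-up times are sorted, each retained failure costs at most $K$ covariate evaluations. For fixed $p$, it also costs $O(K)$ arithmetic operations and at most $d$ scalar root searches. With $K$ of order $\log N$, the total is $O(N\log N)$. Each Newton iteration then costs $O(r)$.

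\subsection{Optimal subsample size and probabilities}

Say that a sequence of designs has \emph{budget $b$} if $Er\le\{b+o(1)\}ED$. Thus $b$ is the number of records per failure in the full dataset. The next theorem shows that $\eta_d(b)$ is exactly the efficiency that can be guaranteed with this budget.

\begin{theorem}\label{th3}
Fix $L$ and $b>0$.
\begin{enumerate}
\item[(i)] Run Algorithm 1 with $a\equiv\min(1,b/2)$ and $m=\max(1,b-1)$. Under (C1)--(C3), with $K$ as in Theorem~\ref{th2}, it has budget $b$ and
\[
LJ_N^{-1}L^\top\preceq LH^{-1}L^\top/\eta_d(b)+o_P(1).
\]
\item[(ii)] There is a model satisfying (C1) and (C2) with the following property. If any sequence of designs with budget $b$ has AMSE at most $v$, then
\[
v\ge\tr(LH^{-1}L^\top)/\eta_d(b).
\]
\end{enumerate}
\end{theorem}

In particular, $d$ controls per failure are necessary to guarantee full efficiency. The least favorable model is a comparison of $d+1$ equal groups with no group effect. The lower bound holds even for designs that know the model and use all covariates of every risk set.

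In a given model, it pays to choose the retained failures unequally.

\begin{theorem}\label{th4}
Assume (C1) and (C2), and fix $0<\rho<1$. There exist a retention function $a^*$, a matrix $M$, a function $\kappa(t)\in\mathbb R^d$ with $\langle|\kappa|^2\rangle<\infty$, and a constant $c\ge0$ such that
\begin{equation}\label{fixed}
\langle a^*\rangle=\rho\phi,\qquad MH(a^*)=L,\qquad \langle a^*|\kappa-M\zeta_{a^*}|^2\rangle=0,
\end{equation}
and, almost everywhere under the law of $(X,Z(X))$ given $\delta=1$,
\begin{equation}\label{thresh}
a^*(t,z)=\begin{cases}1,&|Mz-\kappa(t)|>c,\\ 0,&|Mz-\kappa(t)|<c.\end{cases}
\end{equation}
Any solution of \eqref{fixed} and \eqref{thresh} has the following properties.
\begin{enumerate}
\item[(i)] If a sequence of designs retains on average at most $\{\rho+o(1)\}ED$ failures, with any number of controls, and has AMSE at most $v$, then $v\ge\tr\Sigma(a^*)$.
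\item[(ii)] Under (C3), with $K$ as in Theorem~\ref{th2}, Algorithm 1 with $a=a^*$ and $m=d$ attains this bound.
\item[(iii)] If $d=1$, the design in (ii) is optimal among all designs with budget $2\rho$.
\end{enumerate}
\end{theorem}

The vector $M\{z-\zeta_{a^*}(t)\}$ is a Schoenfeld residual, centered among the retained failures and scaled for the target. Weighted estimators call for probabilities proportional to the norm of a residual. Here the optimal probabilities are zero or one, except at the threshold. Rules of this form are familiar from bounded optimal designs \citep{wynn1977} and from information-based subdata selection \citep{wang2019}. For a single coefficient, Theorems~\ref{th2} and~\ref{th4} identify the optimal design in every model and at every budget, and it uses at most one control per failure.

\section{Numerical studies}\label{sec3}

The numbers in this section are evaluations of asymptotic formulas, not simulations. Table~\ref{tab1} shows the efficiency guaranteed by Theorem~\ref{th3} when all failures are kept. These guarantees hold at every $\beta_0$, whereas the last row applies only at $\beta_0=0$.

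\begin{table}[ht]
\centering
\caption{Efficiency relative to the full dataset with $m$ controls per failure.}\label{tab1}
\begin{tabular}{l|ccccc}
\hline
$m$&1&2&3&4&5\\ \hline
Algorithm 1, $d=1$&1&1&1&1&1\\
Algorithm 1, $d=2$&0.750&1&1&1&1\\
Algorithm 1, $d=3$&0.667&0.889&1&1&1\\
Algorithm 1, $d=5$&0.600&0.800&0.900&0.960&1\\
Nested case-control&0.500&0.667&0.750&0.800&0.833\\ \hline
\end{tabular}
\end{table}

Next let $Z$ be time-fixed and uniform on $[-1,1]$, with $\beta_0=0$ and no censoring before $\tau$. Allow $2\rho D$ records. The rule \eqref{thresh} keeps the failures with $|Z|>1-\rho$, and its efficiency is $1-(1-\rho)^3$. Keeping a random fraction $\rho$ of the failures, each with one random control, gives $\rho/2$.

For comparison, suppose that subjects are drawn independently, with expected selection counts $\pi$ satisfying $E\pi=2\rho\phi$. The weighted estimator has asymptotic variance at least $H^{-2}E(\psi^2/\pi)$, where $\psi=Z\{\delta-\Lambda_0(X)\}$ is the score residual \citep[see][]{zhang2024}. By the Cauchy--Schwarz inequality, this is at least $H^{-2}(E|\psi|)^2/(2\rho\phi)$. Here $H=\phi/3$, and $E|\psi|/\phi\to1$ as $\phi\to0$. In this rare-failure limit the efficiency is therefore at most $2\rho/3$, whatever the probabilities. Table~\ref{tab2} compares the three methods. With light censoring the last comparison can reverse, because a sampled subject then serves as both a case and a control.

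\begin{table}[ht]
\centering
\caption{Efficiency for a uniform covariate with $2\rho D$ records or subjects.}\label{tab2}
\begin{tabular}{l|ccccc}
\hline
$\rho$&0.05&0.10&0.25&0.50&1\\ \hline
Algorithm 1 with optimal retention&0.143&0.271&0.578&0.875&1\\
Weighted, rare failures (upper bound)&0.033&0.067&0.167&0.333&0.667\\
Random pairs&0.025&0.050&0.125&0.250&0.500\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec4}

The efficiency lost by sampling controls can be removed entirely by design. The number of controls needed is the dimension of the target. It does not depend on the censoring rate, the effect sizes or the way the covariates move over time. Below that number, $\eta_d$ gives the exact worst-case efficiency.

Three limitations remain. First, Algorithm 1 inspects the covariates of a slowly growing pool at each failure. It saves storage and fitting time, and it is not intended for studies in which each covariate measurement is expensive. Second, the designs in Theorems~\ref{th2}(iii) and~\ref{th3}(i) need only an ordinary pilot fit, but $a^*$ depends on the unknown distribution, and we have not analyzed estimators of it. Third, for $m<d$ our design is minimax, and a particular model may admit a better one.

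\appendix
\section*{Appendix}

\subsection*{A.1 Regularity conditions and notation}

\begin{enumerate}
\item[(C1)] The subjects are independent and identically distributed, with $X\le\tau$ and $P(X=\tau)>0$. The function $\Lambda_0$ is continuous and finite on $[0,\tau]$. The covariates are predictable and $|Z_i(t)|\le B$. The processes $\mathcal M_i=N_i-\int Y_ie^{\beta_0^\top Z_i}d\Lambda_0$ are martingales with respect to the history of the cohort.
\item[(C2)] $H$ is positive definite.
\item[(C3)] $MH(a)=L$ for some $M$, and both $\tb_0-\beta_0$ and $\tilde M-M$ are $O_P(K^{-1/2})$.
\end{enumerate}

Enlarge the history by the pilot at time zero and by the sampled weights as they are drawn. The point process of retained failures, marked by $(i,w)$, then has compensator
\begin{equation}\label{comp}
w_ie^{\beta_0^\top Z_i(t)}\,Q_t(dw)\,d\Lambda_0(t).
\end{equation}
Write $\widetilde{\mathcal N}$ for the compensated process. Integrals against it run over $t$, $i$ and $w$. The letter $C$ denotes constants that do not depend on $N$, $K$ or $t$.

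We use two standard facts about locally square integrable martingales starting at zero \citep{abgk1993,js2003}. By Lenglart's inequality, if the predictable variation at $\tau$ is $O_P(\alpha_N^2)$, then the supremum is $O_P(\alpha_N)$, and likewise with $o_P$. By the martingale central limit theorem, if the jumps are bounded by constants tending to zero and the predictable variation at $\tau$ tends in probability to the identity, then the value at $\tau$ is asymptotically standard normal.

\subsection*{A.2 Proof of Theorem~\ref{th1}}

Let $U^*=\nabla\ell^*(\beta_0)$. Since $\sum_iw_ie^{\beta_0^\top Z_i}(Z_i-\bar Z_w)=0$, formula \eqref{comp} shows that
\[
\sqrt N\,U^*=N^{-1/2}\int(Z_i-\bar Z_w)\,d\widetilde{\mathcal N}.
\]
This martingale has predictable variation $J_N$ and jumps at most $2BN^{-1/2}$.

With probability tending to one, $\bar J_N\succeq c_0\epsilon_NI_p/2$. This event is determined by the pilot, and we work on it. Then $W=\bar J_N^{-1/2}\sqrt N\,U^*$ has jumps of order $(N\epsilon_N)^{-1/2}$ and predictable variation $I_p+o_P(1)$. Hence $W$ is asymptotically standard normal. So is $AW$, for any pilot-dependent matrix $A$ with orthonormal rows.

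Next, $-\nabla^2\ell^*(\beta)=N^{-1}\sum_{i\text{ retained}}C_{w(i)}(\beta,X_i)$. At $\beta_0$ this has compensator $J_N$, and it differs from $J_N$ by $O_P(N^{-1/2})$. Its derivative in $\beta$ is bounded, because it is $N^{-1}$ times a sum of at most $N$ third central moments of bounded vectors. Put $\beta=\beta_0+(N\bar J_N)^{-1/2}h$. Uniformly over bounded $h$,
\[
\|\nabla^2\ell^*(\beta)+\bar J_N\|=O\{(N\epsilon_N)^{-1/2}\}+o_P(\epsilon_N)=o_P(\epsilon_N).
\]
Consequently $N\{\ell^*(\beta)-\ell^*(\beta_0)\}=h^\top W-|h|^2/2+o_P(1)$, uniformly over bounded $h$. By concavity, the maximizer exists with probability tending to one, and
\begin{equation}\label{expand}
\sqrt N(\tb-\beta_0)=\bar J_N^{-1/2}\{W+o_P(1)\}.
\end{equation}
Taking $A=(L\bar J_N^{-1}L^\top)^{-1/2}L\bar J_N^{-1/2}$ gives the limit law. The last assertion follows because $J_N$ and $\tilde J$ are within $o_P(\epsilon_N)$ of $\bar J_N$. \qed

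\subsection*{A.3 Proof of Lemma~\ref{lem1}}

The left side of \eqref{root} is less than one at $q_j=0$ and increases without bound in $q_j$. So $q_j(s)$ is well defined and continuous. Summing \eqref{root} over $j$ and using $|u|=1$ gives
\begin{equation}\label{summed}
\frac{1+2u^\top q+|q|^2}{1+s}+\frac{n-2}{s}\,u^\top q=n .
\end{equation}
As $s\to0$, we have $q_j\le s/\{(n-2)u_j\}\to0$. At $s=1$, the left side of \eqref{summed} would be less than $n$ if $|q|<1$. Hence $|q(s)|=1$ for some $s\in(0,1]$, and there is a smallest such $s$. When $|q|=1$, the left side of \eqref{summed} is strictly increasing in $u^\top q$, and it equals $n$ at $u^\top q=s$. Therefore $u^\top q=s$.

It follows that $|u+q|^2=2(1+s)$. Thus $O$ is symmetric and orthogonal, with $Ou=q$ and $Oq=u$. Its off-diagonal entries are positive, and \eqref{root} gives $O_{ll}=-(n-2)u_lq_l/s$. Substituting in \eqref{elim}, we obtain $\mu^{(l)}_j>0$ for $j\ne l$ and
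\[
\mu^{(l)}_l=\mu_l\{1-\theta-\theta(n-2)/s\}=0 .
\]
The identity $Ou=q$ gives $\sum_j\mu_j^{(l)}=1$. The identity $Oq=u$ gives $\sum_lq_l^2\mu^{(l)}=\mu$.

Let $f$ be any function with $\sum_j\mu_jf_j=0$, and let $y_j=u_jf_j$. Then $\sum_j\mu_j^{(l)}f_j=\theta(Oy)_l/q_l$, so
\[
\sum_lq_l^2\Bigl(\sum_j\mu_j^{(l)}f_j\Bigr)^2=\theta^2|Oy|^2=\theta^2\Var_\mu(f).
\]
By the law of total variance, one move multiplies the expected variance of every $f$ by $1-\theta^2$. Since $\theta\le1/(n-1)$, this factor is at least $n(n-2)/(n-1)^2$. Repeating the move gives the lower bound
\[
\prod_{j=k+1}^n\frac{j(j-2)}{(j-1)^2}=\frac{n(k-1)}{(n-1)k}.
\]
Apply this to every linear function of $z$. \qed

\subsection*{A.4 Proof of Theorem~\ref{th2}}

Let $J^0$ be the information of the safeguard design. Let $J^{b}$ be that of Algorithm 1 without steps 1 and 5, and $J^{e}$ that of Algorithm 1 without step 1. Let $J^F$ be that of the full dataset. Then
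\begin{equation}\label{mix}
J_N=(1-\epsilon)J^{e}+\epsilon J^0 .
\end{equation}

\paragraph{Step 1: the sampled sets are nearly balanced.} Let $Q^b$ be the design behind $J^b$, and put $\gamma=\beta_0-\tb_0$. Define
\[
\Delta=\frac1N\int_0^\tau\!\!\int S_w(\bar Z_w-\zeta_a)^{\otimes2}\,Q^b_t(dw)\,d\Lambda_0(t).
\]
We claim that, when $|\gamma|\le1$ and $\|\tilde M\|$ is at most a fixed constant,
\begin{equation}\label{key}
E\{\tr(\tilde M\Delta\tilde M^\top)\mid\text{pilot}\}\le C(K^{-1}+|\gamma|^2).
\end{equation}
Fix $t$, and condition on the pilot and on the labels in the risk set and the pool. For $j\in\mathcal P$, put $v_j=a(t,Z_j)e^{\beta_0^\top Z_j}$ and $\xi_j=\tilde M(Z_j-\zeta_a)$. These pairs are bounded, independent and identically distributed, and $E(v_j\xi_j)=0$. Let $V=\sum_{\mathcal P}v_j$. If $V=0$ then $w=0$, and there is no contribution.

We have $\mu_j\propto v_je^{-\gamma^\top Z_j}$ and $w_je^{\beta_0^\top Z_j}=(n_t/K_t)v_j\nu_j/\mu_j$. Hence
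\begin{equation}\label{Sw}
S_w=(n_t/K_t)\,V\{1+O(|\gamma|)\},
\end{equation}
and the probabilities that define $\bar Z_w$ are $\nu_j\{1+O(|\gamma|)\}$. Balancing gives $\sum\nu_j\xi_j=\sum\mu_j\xi_j$. Therefore
\[
\tilde M(\bar Z_w-\zeta_a)=\sum_{\mathcal P}\mu_j\xi_j+O(|\gamma|)=V^{-1}\sum_{\mathcal P}v_j\xi_j+O(|\gamma|).
\]
With $T=|\sum_{\mathcal P}v_j\xi_j|^2/V$, it follows that
\[
S_w|\tilde M(\bar Z_w-\zeta_a)|^2\le C(n_t/K_t)(T+K_t|\gamma|^2).
\]
Now $T\le CV$, $E|\sum v_j\xi_j|^2\le C\,EV$ and $\Var V\le C\,EV$. The event $V\ge EV/2$ thus contributes at most $C$ to $ET$. By Chebyshev's inequality, its complement contributes at most $C\,EV\cdot4\Var V/(EV)^2\le C$. Since $n_t/K_t\le N/K$, integration over $t$ proves \eqref{key}.

Taking $\zeta=\zeta_a(t)$ in \eqref{anova} gives $J^b=H_N(a)-\Delta$. Here $H_N(a)$ is an average of $N$ bounded independent terms with mean $H(a)$, and $0\preceq\Delta\preceq H_N(a)$. Under (C3), the bound \eqref{key} yields
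\[
\|\tilde M\Delta\|\le\|\tilde M\Delta^{1/2}\|\,\|\Delta^{1/2}\|=O_P(K^{-1/2}),
\]
and hence
\begin{equation}\label{MJ}
\tilde MJ^b=L+O_P(K^{-1/2}).
\end{equation}

The proof of \eqref{key} also covers the full dataset. Take $a\equiv1$, $K=N$, $\gamma=0$, $\tilde M=I_p$ and $\nu=\mu$. The corresponding matrix $\Delta$ is then $O_P(N^{-1})$, so $J^F=H+O_P(N^{-1/2})$, and Theorem~\ref{th1} applies with $\epsilon_N=1$. Applied to a pilot sample, this also verifies the remark on (C3) that follows Theorem~\ref{th2}.

\paragraph{Step 2: proof of (i).} Write $e_j=e^{\beta_0^\top Z_j}$. The integrands of $NJ^0$ and $NJ^F$ at time $t$ are, respectively,
\[
\sum_{i<j}\frac{e_ie_j(Z_i-Z_j)^{\otimes2}}{(n_t-1)(e_i+e_j)}\qquad\text{and}\qquad\sum_{i<j}\frac{e_ie_j(Z_i-Z_j)^{\otimes2}}{\sum_le_l},
\]
where all sums run over the risk set. Thus $J^0\succeq\frac12e^{-2B|\beta_0|}J^F$. By \eqref{mix} and (C2), $J_N\succeq c_0\epsilon I_p$ with probability tending to one.

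Given the pilot, the integrand of $NJ^e$ is $n_t$ times an average, over all pools, of a matrix that depends only on the pool. This matrix is bounded whatever the pilot, because $\|C_w\|\le B^2$ and $E(S_w\mid\mathcal P)=(n_t/K_t)V\le Cn_t$. A given subject belongs to the fraction $K_t/n_t$ of the pools. Adding or removing one subject therefore changes the integrand by $O(K)$. The same holds for $J^0$, with pools of size two.

So replacing one subject changes $J_N$ by $O(K/N)$. Let $\bar J_N=E(J_N\mid\text{pilot})$. The Efron--Stein inequality bounds the variance of a function of independent variables by half the sum of its expected squared changes under resampling of one variable \citep{es1981}. It gives
\[
\|J_N-\bar J_N\|=O_P(KN^{-1/2})=o_P(\epsilon),
\]
because $K\le N^{1/4}$. Finally, $N\epsilon^3\ge N^{5/8}\to\infty$.

\paragraph{Step 3: proof of (ii).} At $\tb_0$, the matrix $S_wC_w$ equals $\Cov_\nu(Z)$ times a factor that depends only on the pool. By Lemma~\ref{lem1}, step 5 keeps at least the fraction $\eta_d(m+1)$ of this matrix in conditional expectation. For noninteger $m$, this uses the linearity of $\eta_d$ between integers. Moreover,
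\[
h^\top S_w(\beta)C_w(\beta)h=\min_{y\in\mathbb R}\sum_jw_je^{\beta^\top Z_j}(h^\top Z_j-y)^2 .
\]
So the values of $S_wC_w$ at $\beta_0$ and $\tb_0$ are within factors $e^{\pm B|\gamma|}$ of each other. Therefore
\[
J_N\succeq\chi J^b,\qquad \chi=(1-\epsilon)e^{-2B|\gamma|}\eta_d(m+1),
\]
which implies $J^bJ_N^{-1}J^b\preceq J^b/\chi$. By \eqref{MJ} and Step 2,
\[
LJ_N^{-1/2}=\tilde MJ^bJ_N^{-1/2}+O_P\{(K\epsilon)^{-1/2}\},
\]
and $K\epsilon\to\infty$. Hence $LJ_N^{-1}L^\top\preceq\tilde MJ^b\tilde M^\top/\chi+o_P(1)$. This proves (ii), since $\chi\to\eta_d(m+1)$ and $\tilde MJ^b\tilde M^\top\to LM^\top=\Sigma(a)$ in probability.

\paragraph{Step 4: the coefficients in (iii).} Now $J^e=J^b$, $\zeta_a=\bar z$ and $M=LH^{-1}$. By \eqref{mix}, \eqref{MJ} and Step 2, $\tilde M\bar J_N=L+O_P(K^{-1/2})$. Thus $L\bar J_N^{-1/2}=\tilde M\bar J_N^{1/2}+o_P(1)$, and \eqref{expand} gives
\[
\sqrt N\,L(\tb-\beta_0)=\sqrt N\,\tilde MU^*+o_P(1).
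\]
Since every failure is retained,
\[
\sqrt N\,\tilde MU^*=N^{-1/2}\sum_i\int\tilde M(Z_i-\bar z)\,d\mathcal M_i-N^{-1/2}\int\tilde M(\bar Z_w-\bar z)\,d\widetilde{\mathcal N}.
\]
The predictable variation of the last term has trace at most $\tr(\tilde M\Delta\tilde M^\top)+O_P(\epsilon)$, which is $o_P(1)$. Consequently
\[
\sqrt N\,L(\tb-\beta_0)=LH^{-1}N^{-1/2}\sum_i\int(Z_i-\bar z)\,d\mathcal M_i+o_P(1).
\]
The same argument for the full dataset gives the same expansion for $\hat\beta_N$. Subtracting the two proves the first claim.

\paragraph{Step 5: the baseline hazard in (iii).} Let $d=p$. Then $\tb-\beta_0=O_P(N^{-1/2})$. Also $\Delta=o_P(1)$, because $\tilde M$ has an invertible limit.

With probability tending to one, $|\gamma|\le1$ and $n_\tau\ge NP(X=\tau)/2$. On this event, $S_w(\beta,t)/N$ is bounded above and away from zero, uniformly over $t$, over the support of $Q_t$, and over $|\beta-\beta_0|\le1$. By \eqref{Sw} and the variance bounds for $V/K_t$ and $n_t/N$,
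\begin{equation}\label{S0}
\int_0^\tau\!\!\int\{S_w/N-s^{(0)}(t)\}^2\,Q_t(dw)\,d\Lambda_0(t)=O_P(K^{-1}+|\gamma|^2+\epsilon)=o_P(1).
\end{equation}

Let $\tilde\Lambda(t,\beta)$ be the Breslow sum evaluated at $\beta$. By \eqref{comp},
\[
\tilde\Lambda(t,\beta_0)-\Lambda_0(t)=\int_0^tS_w^{-1}\,d\widetilde{\mathcal N}.
\]
Replacing $S_w$ here by $Ns^{(0)}$ changes the integral by a martingale. Its predictable variation is at most $C/N$ times the left side of \eqref{S0}, so the change is uniformly $o_P(N^{-1/2})$.

The gradient of $\tilde\Lambda(t,\beta)$ at $\beta_0$ is $-\sum\bar Z_w/S_w$, summed over the failures up to time $t$. Its martingale part is uniformly $O_P(N^{-1/2})$. Its compensator is $-\int_0^t\int\bar Z_w\,dQ_s\,d\Lambda_0(s)$. Since $\Delta=o_P(1)$ and $\epsilon\to0$, the Cauchy--Schwarz inequality shows that this converges uniformly to $-\Gamma(t)$, where $\Gamma(t)=\int_0^t\bar z\,d\Lambda_0$. The second derivatives of $\tilde\Lambda(t,\beta)$ are bounded near $\beta_0$. Hence, uniformly in $t$,
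\[
\sqrt N\{\tilde\Lambda_0(t)-\Lambda_0(t)\}=N^{-1/2}\sum_i\int_0^t\frac{d\mathcal M_i}{s^{(0)}}-\Gamma(t)^\top\sqrt N(\tb-\beta_0)+o_P(1).
\]
The same expansion holds for $\hat\Lambda_0$, with $\hat\beta_N$ in place of $\tb$. Step 4 completes the proof. \qed

\subsection*{A.5 Proof of Theorem~\ref{th3}}

For (i), the expected number of records per failure is at most $a(m+1)+2\epsilon=b+o(1)$. For constant $a$ we have $H(a)=aH$, and our choices give $a\,\eta_d(m+1)=\eta_d(b)$. Now apply Theorem~\ref{th2}(ii).

For (ii), we first record a general bound. If a sequence of designs has AMSE at most $v$, then for every fixed $M$,
\[
\tr(MJ_NM^\top)\ge2\tr(ML^\top)-v-o_P(1).
\]
The left side is nonnegative, so Fatou's lemma gives
\begin{equation}\label{dual}
v\ge2\tr(ML^\top)-\liminf_NE\tr(MJ_NM^\top).
\end{equation}

After an invertible linear change of covariates, we may assume that $L=(I_d,0)$. Let $g_0,\dots,g_d\in\mathbb R^d$ be the vertices of a regular simplex, with $|g_l|^2=d$ and $g_l^\top g_{l'}=-1$ for $l\ne l'$. Take $Z$ time-fixed, with $LZ$ uniform on these vertices and the other coordinates independent random signs. Let $\beta_0=0$ and $\Lambda_0(t)=t$, with no censoring before $\tau$. Then $H=\phi I_p$ and $\tr(LH^{-1}L^\top)=d/\phi$.

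Consider a sampled set with $k$ records. Its normalized weights induce probabilities $\pi_l$ on at most $\min(k,d+1)$ vertices. Hence
\[
\tr(LC_wL^\top)=d-\Bigl|\sum_l\pi_lg_l\Bigr|^2=(d+1)\Bigl(1-\sum_l\pi_l^2\Bigr)\le d\,\eta_d(k).
\]
Let $k_i$ be the number of records drawn at failure $i$, with $k_i=0$ if the failure is discarded. The function $\eta_d$ is concave and nondecreasing. So there is $\lambda\ge0$ with $\eta_d(k)\le\eta_d(b)+\lambda(k-b)$ for all $k$. By \eqref{comp} and the budget,
\[
E\tr(LJ_NL^\top)\le\frac dN\,E\sum_{i:\,\delta_i=1}\eta_d(k_i)\le d\phi\,\eta_d(b)+o(1).
\]
Taking $M=L/\{\phi\,\eta_d(b)\}$ in \eqref{dual} gives $v\ge d/\{\phi\,\eta_d(b)\}$. \qed

\subsection*{A.6 Proof of Theorem~\ref{th4}}

Let $\mathcal A=\{a:0\le a\le1,\ \langle a\rangle=\rho\phi\}$. This set is convex and weak$^*$ compact in $L^\infty$ of the measure that defines $\langle\cdot\rangle$. For a matrix $M$ and a square integrable function $\kappa(t)$, set
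\begin{align*}
G(a;M,\kappa)&=2\tr(ML^\top)-\langle a\,|Mz-\kappa|^2\rangle\\
&=2\tr(ML^\top)-\tr\{MH(a)M^\top\}-\langle a\,|\kappa-M\zeta_a|^2\rangle .
\end{align*}
This function is affine and weak$^*$ continuous in $a$. It is concave and norm continuous in $(M,\kappa)$. As $\mathcal A$ is compact and convex, the minimax theorem of \citet{sion1958} gives
\[
\min_{a\in\mathcal A}\ \sup_{M,\kappa}G=\sup_{M,\kappa}\ \min_{a\in\mathcal A}G .
\]
The function $\min_aG$ is concave and upper semicontinuous on a Hilbert space. It is bounded above by the value at $a\equiv\rho$, which is
\[
2\tr(ML^\top)-\rho\tr(MHM^\top)-\rho\langle|\kappa-M\bar z|^2\rangle .
\]
By (C2), this tends to $-\infty$ as the norm of $(M,\kappa)$ grows. So the supremum is attained, and $G$ has a saddle point $(a^*;M,\kappa)$.

Maximality in $(M,\kappa)$ gives the last two equations in \eqref{fixed}. Minimality in $a$ means that $a^*$ maximizes $\langle a|Mz-\kappa|^2\rangle$ over $\mathcal A$. By the Neyman--Pearson lemma, $a^*$ has the form \eqref{thresh}.

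Now take any solution of \eqref{fixed} and \eqref{thresh}, and write $y(t,z)=|Mz-\kappa(t)|^2$. For an arbitrary design,
\[
S_w\tr(MC_wM^\top)\le\sum_jw_je^{\beta_0^\top Z_j}y(t,Z_j).
\]
Integrate against $Q_t$ and $d\Lambda_0$, and use the inequality $a_jy\le c^2a_j+(y-c^2)_+$. By \eqref{comp},
\[
E\tr(MJ_NM^\top)\le\frac{c^2}{N}\,E(\text{number of retained failures})+\langle(y-c^2)_+\rangle .
\]
Under the constraint in (i), the upper limit of the right side is at most
\[
c^2\rho\phi+\langle(y-c^2)_+\rangle=\langle a^*y\rangle=\tr\Sigma(a^*).
\]
Since $\tr(ML^\top)=\tr\Sigma(a^*)$, inequality \eqref{dual} proves (i).

Algorithm 1 with $a=a^*$ retains on average $\{(1-\epsilon)\rho+\epsilon\}ED$ failures, so (ii) follows from Theorem~\ref{th2}(ii). For $d=1$ it has budget $2\rho$. In any competing design, sets with a single record have $C_w=0$, and they can be discarded without changing $J_N$. With budget $2\rho$, at most $\{\rho+o(1)\}ED$ failures then remain on average. Hence (iii) follows from (i). \qed

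\end{document}
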